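# A Short Proof of the Error Bound for Amari α-Divergence Estimation Using Random Fourier Features

Claude

*Autonomous unpublished manuscript*

## Abstract

Wang, Zhang and Wang (2026) bound the error of a random-feature critic for the Amari α-divergence by four terms: an approximation bias of order $R^{-\gamma}$, a feature error of order $RD^{-1/2}$, a statistical error of order $Rn^{-1/2}$, and an optimization residual. We derive this bound from two short lemmas, both proved in full. The main simplification is to study the best sub-sum of the Monte Carlo approximant. An additional feature can only improve the best sub-sum, so a second moment already gives a sub-Gaussian upper tail. No truncation, covering numbers, chaining or Talagrand-type inequality is needed. We also show that the accompanying convergence theorem for Armijo-SGD is false as stated, and we prove a corrected version.

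## 1. Introduction

Variational estimators recover a divergence by maximizing an empirical objective over a class of critics. Wang, Zhang and Wang (2026), henceforth WZL, analyze critics built from bandlimited random Fourier features (RFF). Their main result is the four-term bound announced in their abstract. It combines their decomposition (15) with their Theorem 4.3, inequality (21) and Theorem 4.4. Its proof uses entropy estimates for Sobolev balls, two chaining arguments, and concentration for empirical processes.

A shorter proof can be assembled from the literature. The statistical term follows from symmetrization, contraction, a bound on Rademacher sums, and McDiarmid's inequality (Bartlett & Mendelson, 2002; Meir & Zhang, 2003). The same tools control the feature term when the target has a bounded representing density (Rahimi & Recht, 2008).

However, a norm bound in a reproducing kernel Hilbert space (RKHS) controls only the second moment of that density. The usual remedy is truncation, after which bounded differences give only the rate $D^{-1/4}$. Reaching $D^{-1/2}$ takes a variance-sensitive inequality for suprema (Bousquet, 2002), and controlling the weights takes a further concentration argument. This is the simplest earlier route we know.

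We replace it with one maximal inequality and one tail bound, each used twice. The saving is largest for the feature term, where a single application of the tail bound controls both the error and the weights. For the statistical term, three classical steps merge into one induction. The approximation bias is handled by the usual spectral cutoff.

**Contributions.** (i) We give a short proof of the four-term bound and of its component estimates. The only non-elementary result imported is the Sobolev extension theorem, in the deterministic bias estimate. (ii) We remove the factor $\sqrt d$ from the feature term and the entropy constant from the statistical term. We also prove that the approximating weights are feasible, which WZL use without proof. (iii) WZL's Theorem 4.5, on the decay of the optimization residual, cannot be proved as stated. We give a counterexample and a corrected statement.

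## 2. Background

### 2.1. Amari α-Divergence

Let $P,Q$ be distributions on a compact set $\mathcal M\subset\mathbb R^d$, and let $\|\cdot\|_\infty$ denote the supremum norm on $\mathcal M$. For $0<a<b$, put
$$J(f)=\mathbb E_P|f|^a-\mathbb E_Q|f|^b.$$
If $P,Q$ have densities $p,q$ and $\alpha=b/(b-a)$, pointwise maximization shows that $\sup_fJ(f)$ is a constant multiple of $\int p^\alpha q^{1-\alpha}$. It therefore determines the Amari α-divergence.

Fix $\varepsilon>0$ and, for an exponent $p\in\{a,b\}$, write $\phi_p(u)=(u^2+\varepsilon^2)^{p/2}$. The smoothed objective is
$$J_\varepsilon(f)=\mathbb E_P\phi_a(f)-\mathbb E_Q\phi_b(f).$$
Its empirical version $\widehat J$ uses $m$ i.i.d. points from $P$ and $n$ i.i.d. points from $Q$. Let $L_\varepsilon(u)$ be the larger of the Lipschitz constants of $\phi_a,\phi_b$ on $[-u,u]$.

### 2.2. RFF and Kernel Methods

We use the convention $g(x)=\int\widehat g(\omega)e^{i\omega^\top x}d\omega$. As in WZL, the kernel $k$ is shift-invariant, and its spectral density $\widehat k$ is a positive, bounded, integrable, nonincreasing function of $\|\omega\|$. Thus
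$$S_k:=k(x,x)=\int\widehat k,\qquad \|g\|_{\mathcal H_k}^2=\int|\widehat g|^2/\widehat k .$$
Let $\mathcal H_{k,W}$ consist of the real functions in $\mathcal H_k$ with spectrum in $\{\|\omega\|\le W\}$.

Draw frequencies $\omega_1,\dots,\omega_D$ from the normalized restriction of $\widehat k$ to that ball, and phases $\vartheta_1,\dots,\vartheta_D$ uniformly from $[0,2\pi]$, all independently. The critics are
$$f_w(x)=w^\top\psi(x),\qquad \psi_j(x)=\sqrt{2/D}\,\cos(\omega_j^\top x+\vartheta_j).$$

## 3. Method

Both random terms are controlled by the following lemmas, which are proved in Appendix B. In each, $z_1,\dots,z_N$ are independent random variables.

**Lemma 3.1** (Maximal inequality). *Let $T$ be a subset of a separable real Hilbert space, with $0\in T$ and $\|t\|\le\rho$ on $T$. Let the function $F_i:T\to\mathbb R$ and the vector $v_i$ depend only on $z_i$. Suppose that each $F_i(t)$ is integrable and*
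$$|F_i(s)-F_i(t)|\le|\langle v_i,s-t\rangle|\quad(s,t\in T),\qquad V^2:=\sum_i\mathbb E\|v_i\|^2<\infty .$$
*Then $X(t)=\sum_i(F_i(t)-\mathbb EF_i(t))$ satisfies*
$$\mathbb E\sup_{T}|X|\le\mathbb E|X(0)|+4\rho V.$$

**Lemma 3.2** (One-sided concentration). *Let $Z,Z_1,\dots,Z_N$ be bounded functions of $(z_1,\dots,z_N)$, where $Z_i$ does not depend on $z_i$. Suppose that*
$$0\le Z_i-Z\le c_i(z_i),\qquad \sum_i\mathbb Ec_i^2\le K^2 .$$
*Then $\Pr(Z\ge\mathbb EZ+u)\le e^{-u^2/(2K^2)}$ for all $u>0$.*

The functions $c_i$ need not be bounded. This is what makes truncation unnecessary.

## 4. Theoretical Analysis

### 4.1. Error Telescoping with a Proxy Objective

The target $f^\star\in L^2(\mathbb R^d)$ is real-valued and continuous on $\mathcal M$, with $\|f^\star\|_\infty\le B$.

**Assumption 4.1** (Source condition and regularity).

(a) For some $0<r<\frac12$, we have $\widehat{f^\star}=\widehat k^{\,r}\widehat\xi$ with $\|\widehat\xi\|_{L^2}\le M_\xi$. For $R>0$, define the spectral cutoff $g_R$ by
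$$\widehat{g_R}=\widehat{f^\star}\,\mathbf 1\{\widehat k\ge\theta_R\},\qquad \theta_R=(M_\xi/R)^{2/(1-2r)} .$$
(b) The set $\mathcal M$ is a Lipschitz domain, and $\sup_R\|f^\star-g_R\|_{H^s(\mathcal M)}<\infty$ for some $s>d/2$.

Part (a) is WZL's Assumption 4.2. Part (b) is the hypothesis of their Appendix D.2, and it holds whenever $f^\star\in H^s(\mathbb R^d)$. The set $\{\widehat k\ge\theta_R\}$ is bounded. We let $W(R)\ge1$ be the radius of a centered ball containing it.

For $\delta\in(0,1)$, put
$$\gamma=\frac{2r}{1-2r}\Big(1-\frac d{2s}\Big),\quad R_w=\sqrt{2S_k}\,R,\quad B_w=\sqrt2\,R_w,\quad \ell=\sqrt{2\log(1/\delta)} .$$
With $C_\infty$ as in Theorem 4.3 below, the three error levels are
$$\Delta_{\rm RKHS}=C_\infty R^{-\gamma},\qquad \Delta_{\rm feat}=\frac{2R_w\,(1+4W\operatorname{diam}\mathcal M+\ell)}{\sqrt D},$$
$$\Delta_{\rm stat}=\frac{4B_wL_\varepsilon(B_w)+\ell\,\phi_a(B_w)}{\sqrt m}+\frac{4B_wL_\varepsilon(B_w)+\ell\,\phi_b(B_w)}{\sqrt n}.$$
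The smoothing bias and the optimization residual are
$$e_p=\max_{|u|\le B}\big(\phi_p(u)-|u|^p\big),\qquad \mathcal E_{\rm opt}(w)=\max_{\|v\|\le R_w,\ \|f_v\|_\infty\le B}\widehat J(f_v)-\widehat J(f_w).$$

**Theorem 4.2** (Four-term bound). *Under Assumption 4.1, let $R>0$ and $W\ge W(R)$. With probability at least $1-3\delta$, every $w$ with $\|w\|\le R_w$ satisfies*
$$J(f^\star)-\widehat J(f_w)\le e_b+4L_\varepsilon(B)\big(\Delta_{\rm RKHS}+\Delta_{\rm feat}\big)+\Delta_{\rm stat}+\mathcal E_{\rm opt}(w).\tag{1}$$
*If also $\|f_w\|_\infty\le B$ and $f^\star$ maximizes $J$ under this constraint, then on the same event the left side is at least $-e_a-\Delta_{\rm stat}$.*

Appendix F deduces this from the next three theorems. Dropping the constraint $\|f_v\|_\infty\le B$ only enlarges $\mathcal E_{\rm opt}$, so (1) covers that definition of the residual too.

The statement incorporates three corrections to WZL.

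1. They treat the RFF span as a subspace of $\mathcal H_k$. But $\mathcal H_k\subset L^2(\mathbb R^d)$ contains no nonzero finite sum of cosines. We constrain $\|w\|$, as their algorithm does. Our statistical theorem covers RKHS balls as well.
2. Their global Lipschitz constant for $\phi_p$ is infinite when $p>1$. We use the local one, which is never larger.
3. For $p\le2$ we have $e_p=\varepsilon^p$, in agreement with their (14). For $p>2$ the correct order is $\varepsilon^2$. Their (14) fails for $a=3$, $b=4$, $f\equiv1$ and small $\varepsilon$.

### 4.2. Function Approximation in RKHS

**Theorem 4.3** (Spectral cutoff). *Under Assumption 4.1(a), $g_R\in\mathcal H_{k,W(R)}$, and*
$$\|g_R\|_{\mathcal H_k}\le R,\qquad \|f^\star-g_R\|_{L^2(\mathbb R^d)}\le C_1R^{-2r/(1-2r)} .$$
*If (b) also holds, then $\|f^\star-g_R\|_\infty\le C_\infty R^{-\gamma}$. Neither constant depends on $R$.*

These are WZL's Theorem 4.3 and inequality (18). The proof is in Appendix C.

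### 4.3. Feature Approximation with RFF

**Theorem 4.4** (Uniform approximation with feasible weights). *Let $h\in\mathcal H_{k,W}$ with $\|h\|_{\mathcal H_k}\le R$. With probability at least $1-\delta$, there is $w\in\mathbb R^D$ such that*
$$\|h-f_w\|_\infty\le\Delta_{\rm feat}\qquad\text{and}\qquad\|w\|\le R_w .$$

The proof is in Appendix D. If $W\ge1$ or $\delta\le\frac12$, then
$$\Delta_{\rm feat}\le CR\,\frac{W+\sqrt{\log(1/\delta)}}{\sqrt D},$$
where $C$ depends only on $S_k$ and $\operatorname{diam}\mathcal M$. WZL take $R$ sufficiently large, which forces $W\ge1$. We therefore recover the rate in their (21), with $W$ in place of $W\sqrt d$.

### 4.4. Statistical Error Analysis

**Theorem 4.5** (Uniform deviation). *Let $\Psi$ be a continuous map from $\mathcal M$ to a separable real Hilbert space, with $\|\Psi(x)\|\le\kappa$. Put $\mathcal G=\{\langle t,\Psi(\cdot)\rangle:\|t\|\le\rho\}$. For i.i.d. points $z_1,\dots,z_N$ in $\mathcal M$, $p\in\{a,b\}$ and $u>0$,*
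$$\Pr\left(\sup_{g\in\mathcal G}\Big|\frac1N\sum_i\phi_p(g(z_i))-\mathbb E\phi_p(g(z_1))\Big|\ge\frac{4\kappa\rho L_\varepsilon(\kappa\rho)}{\sqrt N}+u\right)\le\exp\Big(-\frac{Nu^2}{2\phi_p(\kappa\rho)^2}\Big).$$

Apply this to each sample with $u/2$. For $\mathcal E_{\rm gen}=\sup_{\mathcal G}|J_\varepsilon-\widehat J|$, we obtain
$$\Pr\Big(\mathcal E_{\rm gen}\ge4\kappa\rho L_\varepsilon(\kappa\rho)\big(m^{-1/2}+n^{-1/2}\big)+u\Big)\le e^{-mu^2/(8\phi_a(\kappa\rho)^2)}+e^{-nu^2/(8\phi_b(\kappa\rho)^2)} .\tag{2}$$
Appendix E proves the theorem. It also checks that (2) implies WZL's Theorem 4.4, with universal constants $C=8$ and $c=1/8$, for every admissible value of their entropy constant.

### 4.5. Optimization Error via Local Geometry

Theorem 4.2 holds for any optimizer. WZL minimize $\widehat F(w)=-\widehat J(f_w)+\frac\lambda2\|w\|^2$ over $\mathbb B=\{\|w\|\le R_w\}$. If $w^\star$ is a minimizer, the definitions give
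$$\mathcal E_{\rm opt}(w)\le\widehat F(w)-\widehat F(w^\star)+\tfrac\lambda2R_w^2 .$$

Their iteration is $w_{t+1}=\Pi_{\mathbb B}(w_t-\eta_tg_t)$, with $\eta_t$ chosen by Armijo backtracking on a stochastic objective. Given the past, $g_t$ has mean $\nabla\widehat F(w_t)$ and variance at most $\sigma^2$. Write
$$\Delta_t=\widehat F(w_t)-\widehat F(w^\star),\quad \mathcal S=\{w\in\mathbb B:\|w-w^\star\|\le r_\star\},\quad \tau=\inf\{t:w_t\notin\mathcal S\}.$$
They assume that:

- $\widehat F$ is $L$-smooth on $\mathbb B$;
- $\frac12\|\nabla\widehat F\|^2\ge\mu(\widehat F-\widehat F(w^\star))$ on $\mathcal S$, which is the Polyak–Łojasiewicz (PL) inequality;
- $0<\eta_{\min}\le\eta_t\le\eta_{\max}\le1/(2L)$ for $t<\tau$.

Their Theorem 4.5 asserts that the right side of (3) below, with $\nu=L\eta_{\max}^2$, bounds $\mathbb E\Delta_{t\wedge\tau}$. This is false, because a stopped path no longer contracts. Appendix G gives a counterexample.

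Their proof also treats the projection as inactive and $\eta_t$ as independent of $g_t$. The following version addresses all three points.

**Proposition 4.6** (Linear convergence before exit). *In this setting, suppose that $\mu\le L$ and that $\mathbb B$ contains the ball of radius $2r_\star$ about $w^\star$. Then*
$$\mathbb E\big[\Delta_t\mathbf 1_{\{t<\tau\}}\big]\le(1-\eta_{\min}\mu)^t\Delta_0+\frac{\nu\sigma^2}{2\eta_{\min}\mu}\tag{3}$$
*with $\nu=\eta_{\max}$. If each $\eta_t$ is determined before $g_t$ is drawn, then (3) holds with $\nu=L\eta_{\max}^2$.*

The second case applies when the stochastic objectives are $L$-smooth along the trial steps and the Armijo constant is at most $3/4$. The first trial step $\eta_{\max}$ is then always accepted.

## 5. Conclusion

The four-term bound follows from a spectral cutoff and two elementary probabilistic lemmas. Bandlimiting is used only to bound the sampled frequencies, and it plays no role in the statistical term. The guarantee for Armijo-SGD is weaker than the one WZL state. It concerns an interior minimizer and paths that have not yet left the local region.

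## References

Ajalloeian, A. and Stich, S. U. On the convergence of SGD with biased gradients. arXiv:2008.00051, 2020.

Bandeira, A. S., Singer, A., and Strohmer, T. Mathematics of data science. arXiv:2607.11938, 2026.

Bartlett, P. L. and Mendelson, S. Rademacher and Gaussian complexities: Risk bounds and structural results. *JMLR*, 3, 2002.

Bousquet, O. A Bennett concentration inequality and its application to suprema of empirical processes. *C. R. Math.*, 334, 2002.

Bousquet, O. and Elisseeff, A. Stability and generalization. *JMLR*, 2, 2002.

Karimi, H., Nutini, J., and Schmidt, M. Linear convergence of gradient and proximal-gradient methods under the Polyak–Łojasiewicz condition. *ECML PKDD*, 2016.

Lanthaler, S. and Nelsen, N. H. Error bounds for learning with vector-valued random features. *NeurIPS*, 2023.

Ledoux, M. and Talagrand, M. *Probability in Banach Spaces*. Springer, 1991.

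Lugosi, G. and Mendelson, S. Robust multivariate mean estimation: The optimality of trimmed mean. *Ann. Statist.*, 49, 2021.

Maurer, A. A bound on the deviation probability for sums of non-negative random variables. *J. Inequal. Pure Appl. Math.*, 4(1), Art. 15, 2003.

Maurer, A. A vector-contraction inequality for Rademacher complexities. arXiv:1605.00251, 2016.

Meir, R. and Zhang, T. Generalization error bounds for Bayesian mixture algorithms. *JMLR*, 4, 2003.

Orvieto, A., Lacoste-Julien, S., and Loizou, N. Dynamics of SGD with stochastic Polyak stepsizes: Truly adaptive variants and convergence to exact solution. arXiv:2205.04583, 2022.

Rahimi, A. and Recht, B. Uniform approximation of functions with random bases. *Allerton Conference*, 2008.

Rychkov, V. S. On restrictions and extensions of the Besov and Triebel–Lizorkin spaces with respect to Lipschitz domains. *J. London Math. Soc.*, 60, 1999.

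Wang, J., Zhang, F., and Wang, L. Scalable and stable estimation of Amari α-divergence using random Fourier features. *ICML*, PMLR 306, 2026.

Yurinskii, V. V. Exponential bounds for large deviations. *Theory Probab. Appl.*, 19, 1974.

# Appendix: Detailed Proofs

## A. Extended Related Work

The inequality in Lemma 3.1 is a known consequence of symmetrization and contraction (Ledoux & Talagrand, 1991). Our proof builds on the term-by-term contraction argument of Meir and Zhang (2003); see also Maurer (2016) and the recent exposition of Bandeira et al. (2026). We replace the ghost sample and random signs by an independent copy of the maximizer. A similar exchange is used in stability analysis (Bousquet & Elisseeff, 2002). Lemma 3.2 is the one-sided inequality of Maurer (2003), applied to a Doob martingale in the manner of Yurinskii (1974). We claim neither inequality as new.

Two earlier works are closest to Theorem 4.4. Rahimi and Recht (2008) obtain uniform approximation for bounded densities by treating the input $x$ as the parameter of a Lipschitz linear model, and we borrow this device. Lanthaler and Nelsen (2023) handle square-integrable densities in mean square, using truncation and Bernstein inequalities. They also read a bound on the weights off a penalized objective, as we do.

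Discarding terms to obtain sub-Gaussian confidence is familiar from trimmed means (Lugosi & Mendelson, 2021). The step we have not found elsewhere is to apply one-sided concentration directly to a penalized minimum over sub-sums.

Appendix C is essentially WZL's argument. Appendix G adapts the standard PL analysis (Karimi et al., 2016; Ajalloeian & Stich, 2020). Orvieto et al. (2022) study the bias caused by step sizes that depend on the current stochastic gradient.

## B. Auxiliary Results for Section 3

### B.1. Proof of Lemma 3.1

*Proof.* By continuity, separability and monotone convergence, we may take $T$ finite. Let $X_j$ and $V_j^2$ be the partial sums over $i\le j$. We prove by induction that, for every vector $y$,
$$U_j(y):=\mathbb E\max_{t\in T}\{X_j(t)+\langle y,t\rangle\}\le\rho\sqrt{\|y\|^2+4V_j^2}.\tag{4}$$
For $j=0$, this is the Cauchy–Schwarz inequality.

For the inductive step, condition on $z_1,\dots,z_{j-1}$ and put $H=X_{j-1}+\langle y,\cdot\rangle$. Let $s=s(z_j)$ be the maximizer in (4), with ties broken in a fixed order. Let $s'$ be a copy of $s$ that is independent of $z_j$.

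Write $\bar F(t)=\mathbb EF_j(t)$. Then $\mathbb E\bar F(s)=\mathbb E\bar F(s')=\mathbb EF_j(s')$, and $\mathbb EH(s)=\mathbb EH(s')$. Hence the conditional expectation of the maximum is
$$
\begin{aligned}
\mathbb E\big[\tfrac12H(s)+\tfrac12H(s')+F_j(s)-F_j(s')\big]
&\le\mathbb E\big[\tfrac12H(s)+\tfrac12H(s')+|\langle v_j,s-s'\rangle|\big]\\
&\le\tfrac12\,\mathbb E\Big[\max_T\big(H+2\langle v_j,\cdot\rangle\big)+\max_T\big(H-2\langle v_j,\cdot\rangle\big)\Big].
\end{aligned}
$$
The last inequality holds pointwise, for either sign of $\langle v_j,s-s'\rangle$. Since $v_j$ is independent of $X_{j-1}$, removing the conditioning gives
$$U_j(y)\le\tfrac12\,\mathbb E\big[U_{j-1}(y+2v_j)+U_{j-1}(y-2v_j)\big].$$
The induction hypothesis, concavity of the square root and the parallelogram law now give (4).

Taking $y=0$ yields $\mathbb E\max X\le2\rho V$, and the same bound holds for $-X$. Finally, $|X(t)|\le|X(0)|+\max X+\max(-X)$. ∎

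### B.2. Proof of Lemma 3.2

*Proof.* Let $\mathbb E_i$ denote expectation given $z_1,\dots,z_i$, and put $Y_i=\mathbb E_i(Z_i-Z)\in[0,c_i]$. Since $\mathbb E_iZ_i=\mathbb E_{i-1}Z_i$,
$$d_i:=\mathbb E_iZ-\mathbb E_{i-1}Z=\mathbb E_{i-1}Y_i-Y_i .$$
For $x\ge0$ we have $e^{-x}\le1-x+x^2/2$. Thus, for $\theta>0$,
$$\mathbb E_{i-1}e^{\theta d_i}\le e^{\theta\mathbb E_{i-1}Y_i}\big(1-\theta\,\mathbb E_{i-1}Y_i+\tfrac12\theta^2\mathbb Ec_i^2\big)\le e^{\theta^2\mathbb Ec_i^2/2}.$$
Iterating gives $\mathbb Ee^{\theta(Z-\mathbb EZ)}\le e^{\theta^2K^2/2}$. Apply Markov's inequality with $\theta=u/K^2$. ∎

## C. Proofs for Function Approximation in RKHS

*Proof of Theorem 4.3.* The function $g_R$ is real because the cutoff set is symmetric. Put $\beta=2r/(1-2r)$. The source condition and Plancherel's identity give
$$\|g_R\|_{\mathcal H_k}^2=\int_{\widehat k\ge\theta_R}\widehat k^{\,2r-1}|\widehat\xi|^2\le\theta_R^{2r-1}M_\xi^2=R^2,\qquad \|f^\star-g_R\|_{L^2}\le(2\pi)^{d/2}\theta_R^{\,r}M_\xi=C_1R^{-\beta}.$$

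A bounded Lipschitz domain admits an extension operator that is bounded both from $L^2(\mathcal M)$ to $L^2(\mathbb R^d)$ and from $H^s(\mathcal M)$ to $H^s(\mathbb R^d)$ (Rychkov, 1999). Let $u$ be the extension of $(f^\star-g_R)|_{\mathcal M}$. Cauchy–Schwarz with the weight $1+\|\omega/\Omega\|^{2s}$ gives, for every $\Omega>0$,
$$\|u\|_\infty\le\int|\widehat u|\lesssim\Omega^{d/2}\big(\|u\|_{L^2}+\Omega^{-s}\|u\|_{H^s}\big)\lesssim\Omega^{d/2}\big(R^{-\beta}+\Omega^{-s}\big).$$
Take $\Omega=R^{\beta/s}$. ∎

## D. Proofs for Feature Approximation with RFF

*Proof of Theorem 4.4.*

**The Monte Carlo sum.** Let $S=\int_{\|\omega\|\le W}\widehat k\le S_k$ and $\chi=S\,\widehat h/\widehat k$. Then $h(x)=\mathbb E[\chi(\omega_j)e^{i\omega_j^\top x}]$ and $\mathbb E|\chi(\omega_j)|^2=S\|h\|_{\mathcal H_k}^2\le R_w^2/2$.

Put $A_j=\sqrt2\operatorname{Re}(\chi(\omega_j)e^{-i\vartheta_j})$ and $w^\circ_j=A_j/\sqrt D$. Averaging over the phases, and using that $h$ is real, gives
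$$\mathbb Ef_{w^\circ}(x)=h(x),\qquad \mathbb E\|w^\circ\|^2=\mathbb EA_j^2\le R_w^2/2 .$$
Fix $x_0\in\mathcal M$, and apply Lemma 3.1 on $T=\mathcal M-x_0$ with
$$F_j(t)=\frac{\sqrt2A_j}{D}\cos\big(\omega_j^\top(x_0+t)+\vartheta_j\big),\qquad v_j=\frac{\sqrt2A_j}{D}\,\omega_j .$$
Here $\mathbb EX(0)^2\le R_w^2/D$ and $V^2\le W^2R_w^2/D$. Therefore
$$\mathbb E\|h-f_{w^\circ}\|_\infty\le R_w(1+4W\operatorname{diam}\mathcal M)/\sqrt D.\tag{5}$$

**The best sub-sum.** For $I\subset\{1,\dots,D\}$, let $w^I$ agree with $w^\circ$ on $I$ and vanish elsewhere. Define
$$Z=\min_I\Big\{\|h-f_{w^I}\|_\infty+\Delta_{\rm feat}\,\frac{\|w^I\|^2}{R_w^2}\Big\}.$$
Let $Z_j$ be the same minimum over sets that omit $j$, so that $Z_j$ does not depend on $(\omega_j,\vartheta_j)$. All these minima lie in $[0,\|h\|_\infty]$, since $I=\emptyset$ is allowed.

Removing $j$ from a set raises the first term by at most $\sqrt2|A_j|/D$ and does not raise the second. Hence
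$$0\le Z_j-Z\le\sqrt2\,|A_j|/D,$$
and Lemma 3.2 applies with $K=R_w/\sqrt D$.

We bound $\mathbb EZ$ by choosing $I=\{1,\dots,D\}$ and using (5). With probability at least $1-\delta$,
$$Z\le\frac{R_w(1+4W\operatorname{diam}\mathcal M)}{\sqrt D}+\frac{\Delta_{\rm feat}}2+\frac{R_w\ell}{\sqrt D}=\Delta_{\rm feat}.$$
Both terms in the definition of $Z$ are nonnegative, so a minimizing $w^I$ satisfies both conclusions. ∎

*Remark D.1.* The full Monte Carlo sum need not satisfy such a bound. If $\mathbb E|\chi(\omega_j)|^3=\infty$, then $f_{w^\circ}(x)$ has no third moment. The sub-Gaussian estimate (42) of WZL therefore fails in general, and the argument above also closes that gap.

## E. Proofs for Statistical Error Analysis

*Proof of Theorem 4.5.* Let $Z$ be the supremum in the statement. Apply Lemma 3.1 on the ball of radius $\rho$ with
$$F_i(t)=\phi_p(\langle t,\Psi(z_i)\rangle)/N,\qquad v_i=L_\varepsilon(\kappa\rho)\Psi(z_i)/N .$$
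Since $X(0)=0$, we get $\mathbb EZ\le4\kappa\rho L_\varepsilon(\kappa\rho)/\sqrt N$.

Each $F_i$ takes values in $[0,c]$, where $c=\phi_p(\kappa\rho)/N$. The variable
$$Z_i=\sup_t|X(t)-F_i(t)+c/2|+c/2$$
does not depend on $z_i$, and $0\le Z_i-Z\le c$. Apply Lemma 3.2 with $K^2=Nc^2$. ∎

**Comparison with WZL's Theorem 4.4.** Let $\Psi(x)$ represent evaluation at $x$ in $\mathcal H_{k,W}$. Take $\rho=R$ and $\kappa=\max_x\|\Psi(x)\|\le\sqrt{S_k}$. Then $\mathcal G$ is their bandlimited RKHS ball, and the Lipschitz constants and envelopes in (2) are at most theirs.

Their constant $C_h(W)$ is any number for which, with some $h>0$, the supremum-norm covering numbers of $\mathcal G$ satisfy
$$\log\mathcal N(\eta)\le\big(C_h(W)R\sqrt{S_k}/\eta\big)^{2d/h}\qquad(0<\eta\le\sqrt{S_k}\,R).$$
Three members of $\mathcal G$ take the values $0$ and $\pm\kappa R$ at a common point. Thus $\log\mathcal N(\eta)\ge\log3>1$ for all $\eta<\kappa R/2$, which forces $\kappa\le2C_h(W)\sqrt{S_k}$. Hence (2) implies their (22) with $C=8$ and $c=1/8$.

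## F. Proof of Theorem 4.2

*Proof.* Put $\Delta=\Delta_{\rm RKHS}+\Delta_{\rm feat}$. By Theorems 4.3 and 4.4, with probability at least $1-\delta$ there is $\widetilde w$ with $\|\widetilde w\|\le R_w$ and $\|f^\star-f_{\widetilde w}\|_\infty\le\Delta$. The rescaled vector $v=B\widetilde w/(B+\Delta)$ satisfies
$$\|v\|\le R_w,\qquad\|f_v\|_\infty\le B,\qquad\|f^\star-f_v\|_\infty\le2\Delta .$$

Condition on the features, and apply Theorem 4.5 to each sample with $\Psi=\psi$, $\kappa=\sqrt2$ and $\rho=R_w$. With probability at least $1-2\delta$, we have $|J_\varepsilon(f_w)-\widehat J(f_w)|\le\Delta_{\rm stat}$ for all $\|w\|\le R_w$. On both events,
$$J(f^\star)\le e_b+J_\varepsilon(f^\star)\le e_b+4L_\varepsilon(B)\Delta+J_\varepsilon(f_v)\le e_b+4L_\varepsilon(B)\Delta+\Delta_{\rm stat}+\widehat J(f_v).$$
Since $\widehat J(f_v)\le\widehat J(f_w)+\mathcal E_{\rm opt}(w)$, this proves (1).

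Under the additional hypotheses, the lower bound follows from
$$\widehat J(f_w)\le J_\varepsilon(f_w)+\Delta_{\rm stat}\le J(f_w)+e_a+\Delta_{\rm stat}\le J(f^\star)+e_a+\Delta_{\rm stat}.\qquad∎$$

## G. Proofs for Section 4.5

### G.1. A counterexample to the stopped-process bound

Take $D=1$, $b=2$ and $\lambda=\frac12$. Choose data with $\psi=0$ on the $P$-sample and $\psi=\frac12$ on the $Q$-sample. Then $\widehat F(w)=w^2/2+\text{const}$, so $L=\mu=1$ and $w^\star=0$.

Let $R_w=4$, $r_\star=1$, $w_0=0$, $\eta_{\max}=\frac12$ and $\eta_{\min}=\frac14$, with Armijo constant $\frac12$. Use the stochastic objectives $\widehat F(w)+\zeta_tw$. The $\zeta_t$ are independent, equal to each of $\pm4$ with probability $\frac1{16}$, and zero otherwise. This oracle satisfies WZL's Assumption G.2 with $\sigma^2=2$, and the step $\frac12$ is always accepted.

The iterate stays at $0$ until the first nonzero $\zeta_t$. It then jumps to $\pm2$ and is stopped. Therefore
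$$\mathbb E\Delta_{t\wedge\tau}=2\big(1-(7/8)^t\big).$$
WZL's bound (27) equals $1$, so it fails for every $t\ge6$.

### G.2. Proof of Proposition 4.6

*Proof.* Let $t<\tau$ and $G=\nabla\widehat F(w_t)$. Since $w^\star$ is interior, $\nabla\widehat F(w^\star)=0$ and so $\|G\|\le Lr_\star$. Thus $w_t-G/L\in\mathbb B$, and smoothness gives $\Delta_t\ge\|G\|^2/(2L)$. Completing the square shows that
$$q_t:=\Delta_t-\eta_t\langle G,g_t\rangle+\tfrac12L\eta_t^2\|g_t\|^2\ge0 .$$
If $t+1<\tau$, then $w_{t+1}$ is interior to $\mathbb B$. The projection was therefore inactive, and smoothness gives $\Delta_{t+1}\le q_t$. Hence
$$\Delta_{t+1}\mathbf 1_{\{t+1<\tau\}}\le q_t\mathbf 1_{\{t<\tau\}} .$$

For arbitrary step sizes, $L\eta_t\le1$ gives the pathwise bound
$$q_t\le\Delta_t-\tfrac12\eta_t\|G\|^2+\tfrac12\eta_t\|g_t-G\|^2 .$$
If $\eta_t$ is determined by the past, we instead take expectations in the definition of $q_t$ and obtain
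$$\mathbb E[q_t\mid\text{past}]\le\Delta_t-\tfrac12\eta_t\|G\|^2+\tfrac12L\eta_t^2\sigma^2 .$$
In either case, the PL inequality yields $\mathbb E[q_t\mid\text{past}]\le(1-\eta_{\min}\mu)\Delta_t+\nu\sigma^2/2$, with the corresponding value of $\nu$.

So $a_t=\mathbb E[\Delta_t\mathbf 1_{\{t<\tau\}}]$ satisfies $a_{t+1}\le(1-\eta_{\min}\mu)a_t+\nu\sigma^2/2$. Summing the geometric series gives (3). ∎
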